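\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Finding Bipartite Components in Hypergraphs by Proximal Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost bipartite components of a hypergraph can be read off from the eigenvectors of a non-linear operator introduced by Macgregor and Sun. Their main theorem finds in polynomial time, to accuracy $\epsilon$, an eigen-pair whose eigenvalue $\lambda$ is at most that of the clique reduction, and rounds it to two sets with bipartiteness ratio at most $\sqrt{2\lambda}$. In this work we give a short proof of this theorem. We replace their heat diffusion with a single convex minimisation step, repeated: a long step lowers the Rayleigh quotient, and a short step ends at an approximate eigenvector. The proof needs no differential equation, no recursive linear program and no maximum flow.
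\end{abstract}

\section{Introduction}
Spectral algorithms turn eigenvectors into combinatorial structure. For graphs, the bottom eigenvector of the signless Laplacian reveals two vertex sets that are densely connected to each other~\cite{Tre12}. For hypergraphs, Macgregor and Sun~\cite{MS22} show that this role is played by a \emph{non-linear} operator $J_H$, whose energy is
\[
Q(f)\triangleq\sum_{e\in E}w(e)\Big(\max_{v\in e}f(v)+\min_{v\in e}f(v)\Big)^2 .
\]
This function is neither smooth nor convex, and $J_H$ is discontinuous. Most of the work in their main theorem therefore lies in finding an eigenvector.

\subsection{Our contribution}
We give a simpler proof of that theorem~\cite[Theorem~4.1]{MS22}, which we restate as Theorem~\ref{thm:main}. It covers the same operator, arbitrary ranks and weights, and the strict improvement over the clique reduction. As in the original, the eigen-pair is computed to accuracy $\epsilon$ in time polynomial in $1/\epsilon$. Remark~\ref{rem:accuracy} derives the original accuracy guarantee from ours.

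The original proof follows the diffusion $\mathrm{d}f/\mathrm{d}t=-D^{-1}J_Hf$, and so it has to evaluate $J_H$. This takes a recursive family of linear programs, an analysis of the level sets of their optima, a uniqueness proof and a max-flow argument. Convergence is then studied in continuous time, through the spectral decomposition of a changing graph.

First, we remove all of these steps, because our algorithm never evaluates $J_H$. It minimises a convex upper bound on the energy over a polyhedral cone. The rules defining $J_H$ keep certain tied vertices tied, and the cone is chosen so that, after a short step, these rules make the residual of the eigenvalue equation a feasible direction. One derivative in that direction shows that the residual is small. The resulting convergence proof consists of Lemmas~\ref{lem:long} and~\ref{lem:short}, and it applies directly to the discrete algorithm.

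Secondly, we shorten the remaining parts. The operator exists because a polyhedron has a point of minimum norm. The comparison with the clique reduction, originally an induction with several cases, follows from looking at one star in each clique. We use no lemma of~\cite{MS22}. The only results we quote are that convex quadratic programs and matrix eigenvector problems can be solved in polynomial time.

\subsection{Related work}
Non-linear hypergraph Laplacians with convex energies are studied in~\cite{CLTZ18,Yos19}. Their diffusions follow the subgradient of minimum norm (see~\cite{ACD23}), and Lemma~\ref{lem:exists} adapts this description. The operator $J_H$, the identities behind Lemma~\ref{lem:identity}, the starting vector and inequality~\eqref{eq:star} are from~\cite{MS22}. The diffusion approach is also presented in~\cite[Chapter~7]{Mac22}, and we know of no other proof of the theorem. Our rounding lemma is not new: it is the argument of~\cite{Tre12}, as extended in~\cite{MS22}, with the cases merged.

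Our iteration belongs to the family of inverse and proximal power methods~\cite{HB10,BHPG21}. Minimising convex upper bounds to decrease a non-convex ratio is the idea of RatioDCA and its variants~\cite{HS11,JSH13,JZ21}, and Lemma~\ref{lem:long} is their usual descent estimate. These methods yield limit points that are critical in a set-valued sense; see~\cite{PRA17} for the different notions of stationarity. This does not bound the residual of a discontinuous operator after finitely many steps. Our new ingredients for that purpose are the cone and Lemma~\ref{lem:short}. The tolerance in the cone's definition is in the spirit of classical anti-zigzagging rules~\cite{Zou60}.

\subsection{Organisation}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg} presents the operator, the algorithm and the main theorem, which is proved in Section~\ref{sec:analysis}.

\section{Preliminaries}\label{sec:prelim}

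\paragraph{Hypergraphs.}
Let $H=(V,E,w)$ have $n$ vertices, $m\ge1$ edges and positive weights. Every edge has $\rank(e)\triangleq\abs e\ge2$, and every vertex has degree $d(v)\triangleq\sum_{e\ni v}w(e)>0$. We write $D$ for the diagonal matrix of degrees, and $\vol(S)\triangleq\sum_{v\in S}d(v)$. Inner products and norms are weighted: $\inner fg\triangleq f^\T Dg$ and $\norm f^2\triangleq\inner ff$. With $\abs f_e\triangleq\max_{v\in e}\abs{f(v)}$, we have
\begin{equation}\label{eq:norm}
\sum_e w(e)\abs f_e^2\le\sum_e w(e)\sum_{v\in e}f(v)^2=\norm f^2 .
\end{equation}
The \emph{discrepancy} of $e$ is $\Delta_f(e)\triangleq\max_ef+\min_ef$. The sets of vertices of $e$ attaining this maximum and this minimum are $S_f(e)$ and $I_f(e)$ respectively. Thus $Q(f)=\sum_ew(e)\Delta_f(e)^2$, and the \emph{Rayleigh quotient} of $f\ne0$ is $\rho(f)\triangleq Q(f)/\norm f^2$.

The \emph{bipartiteness ratio} of disjoint sets $L,R\subseteq V$, not both empty, is
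\[
\beta_H(L,R)\triangleq\frac{\sum_ew(e)\abs{\Delta_\chi(e)}}{\vol(L\cup R)},\qquad\text{where }\chi=\mathbf 1_R-\mathbf 1_L .
\]
As in~\cite{MS22}, the numerator counts an edge twice if it lies inside $L$ or inside $R$, and once if it meets exactly one of the two sets without lying inside it.

\paragraph{Graphs.}
The \emph{clique reduction} $G$ of $H$ receives weight $w(e)/(\rank(e)-1)$ on every pair of vertices in every edge $e$, so it has the same degrees as $H$. Its adjacency matrix is $A_G$, and its signless Laplacian is $J_G\triangleq D+A_G$. Let $\lambda_G\triangleq\min_{f\neq0}f^\T J_Gf/\norm f^2$ be the least eigenvalue of $D^{-1}J_G$. Taking $f=\mathbf 1_u-\mathbf 1_v$ for adjacent $u,v$ shows that $\lambda_G<1$. All eigenvalues in this paper are normalised by the degrees, as they are in the proofs of~\cite{MS22}.

\paragraph{Computation.}
When we discuss running time, the input is rational. As with the linear programs of~\cite{MS22}, polynomial time includes a polynomial dependence on its bit length. We use two standard facts.
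\begin{enumerate}
\item[(F1)] A strictly convex quadratic function with rational coefficients can be minimised exactly over a non-empty rational polyhedron in polynomial time~\cite{KTK80}.
\item[(F2)] Each real eigenvalue $\lambda$ of a rational matrix, and an eigenvector with entries in $\mathbb Q(\lambda)$, can be computed exactly in polynomial time~\cite{Cai94}. Arithmetic, comparison and approximation to $b$ bits in $\mathbb Q(\lambda)$ take polynomial time, and a non-zero algebraic number with a description of length $\ell$ has modulus at least $2^{-\poly(\ell)}$~\cite{Lov86}.
\end{enumerate}

\section{The operator and the algorithm}\label{sec:alg}
We begin with graphs, where the idea is easiest to see, and then turn to hypergraphs.

\subsection{The proximal step in graphs}
Suppose that every edge has rank $2$, so that $Q(x)=x^\T J_Gx$. Given $f$ with $\lambda=\rho(f)<1$, let $g$ minimise the strictly convex function $Q(x)-\lambda\norm x^2+\norm{x-f}^2$. This function is zero at $f$ and its gradient is zero at $g$, so
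\[
Q(g)-\lambda\norm g^2\le-\norm{g-f}^2\qquad\text{and}\qquad D^{-1}J_Gg-\lambda g=f-g .
\]
Hence either the Rayleigh quotient drops noticeably, or $g$ is almost an eigenvector. We will obtain the same alternative for hypergraphs.

\subsection{The hypergraph operator}
In~\cite[Section~4.3]{MS22}, the operator is defined by two rules for the rate of change $r=-D^{-1}J_Hf$. We call $r\in\R^V$ a \emph{rate vector} of $f$ if there are real vectors $p_e,q_e$, one pair for each edge, for which both rules hold.
\begin{itemize}
\item Rule (1): $p_e$ is supported on $S_f(e)$, $q_e$ is supported on $I_f(e)$, the entries of each sum to $1$, and
\[
Dr=-\sum_ew(e)\Delta_f(e)\,(p_e+q_e).
\]
\item Rule (2): If $\Delta_f(e)>0$, then $r$ is constant on $I_f(e)$, and $p_e$ is supported on the maximisers of $r$ in $S_f(e)$. If $\Delta_f(e)<0$, then $r$ is constant on $S_f(e)$, and $q_e$ is supported on the minimisers of $r$ in $I_f(e)$.
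\end{itemize}
In the notation of~\cite{MS22}, the contribution of $e$ to $v$ is $r_e(v)=-w(e)\Delta_f(e)(p_e(v)+q_e(v))/d(v)$.\footnote{As in Algorithm~2 of~\cite{MS22}, an edge of discrepancy zero contributes nothing, and an edge on which $f$ is constant contributes through both $S_f(e)$ and $I_f(e)$. The rules do not prescribe the signs of $p_e$ and $q_e$, and they can force a negative entry. For unit-weight edges $e=\{a,u,v\}$ and $\{u,b\}$, with $f(a)=1$, $f(b)=5$ and $f(u)=f(v)=0$, the equation $r(u)=r(v)$ gives $q_e(u)=-1$.}

\begin{lemma}\label{lem:exists}
Every $f\in\R^V$ has a rate vector.
\end{lemma}
\begin{proof}
Consider the vectors $r$ given by Rule~(1), with $p_e\ge0$ when $\Delta_f(e)>0$ and $q_e\ge0$ when $\Delta_f(e)<0$. They form a non-empty polyhedron, and we take its point of minimum norm. Moving mass from $u$ to $v$ in $p_e$ or $q_e$ changes $\norm r^2$ at the rate $2w(e)\Delta_f(e)(r(u)-r(v))$, which must be non-negative whenever the move is allowed. Let $\Delta_f(e)>0$. In $q_e$ every move within $I_f(e)$ is allowed, so $r$ is constant there. In $p_e$ every move from a vertex $u$ with $p_e(u)>0$ is allowed, so such a $u$ maximises $r$ in $S_f(e)$. The case $\Delta_f(e)<0$ is symmetric.
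\end{proof}

We set $J_Hf\triangleq-Dr$ for a rate vector $r$ of $f$. Everything below holds for \emph{every} rate vector, so we need no uniqueness statement.

\begin{lemma}\label{lem:identity}
Let $r$ be a rate vector of $f$, let $\mu\in\R$, and let $z=r+\mu f$. Then Rule~(2) holds with $z$ in place of $r$. Moreover, $\inner rf=-Q(f)$ and
\[
\frac12\,\frac{\mathrm d}{\mathrm dt}\Big|_{t=0^+}Q(f+tz)=\sum_ew(e)\Delta_f(e)\Big(\max_{S_f(e)}z+\min_{I_f(e)}z\Big)=-\inner rz .
\]
\end{lemma}
\begin{proof}
The vector $f$ is constant on $S_f(e)$ and on $I_f(e)$. This gives the first claim, and also $(p_e+q_e)^\T f=\Delta_f(e)$, so $\inner rf=-Q(f)$ by Rule~(1). The right derivative of $\Delta_{f+tz}(e)$ at $t=0$ is $\max_{S_f(e)}z+\min_{I_f(e)}z$. When $\Delta_f(e)\ne0$, this equals $(p_e+q_e)^\T z$ by Rule~(2), and Rule~(1) completes the proof.
\end{proof}

We call $(\lambda,f)$ an \emph{$\epsilon$-eigen-pair} of $J_H$ if $f\ne0$, $\lambda=\rho(f)$ and
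\[
\norm{D^{-1}J_Hf-\lambda f}\le\epsilon\norm f .
\]
By Lemma~\ref{lem:identity}, the equation $D^{-1}J_Hf=\lambda f$ forces $\lambda=\rho(f)$. Exact eigen-pairs are therefore the case $\epsilon=0$.

\subsection{The hypergraph step and our algorithm}
Fix $\epsilon\in(0,1]$ and let $\delta\triangleq\epsilon/(18\sqrt m)$. Given $f\neq0$ with $\rho(f)<1$, choose any $a_e\in S_f(e)$ and $b_e\in I_f(e)$ for each edge, and define
\begin{equation}\label{eq:M}
M_e(x)\triangleq\max\Big\{\max_ex+x(b_e),\ -\min_ex-x(a_e)\Big\}.
\end{equation}
The first entry is at least $\Delta_x(e)$ and the second is at least $-\Delta_x(e)$, with equality in both at $x=f$. So $M_e(x)$ is a convex upper bound on $\abs{\Delta_x(e)}$ that is tight at $f$. Adding a vector $y$ to $x$ changes each entry, and also $\Delta_x(e)$, by at most $2\abs y_e$.

We call $e$ \emph{firm} if $\sqrt{w(e)}\,\abs{\Delta_f(e)}>2\delta\norm f$. Let $C_f$ be the polyhedral cone of all $x\in\R^V$ such that, for every firm edge $e$,
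\[
b_e\in I_x(e)\ \text{ if }\Delta_f(e)>0,\qquad\qquad a_e\in S_x(e)\ \text{ if }\Delta_f(e)<0 .
\]
One step of our algorithm minimises over $C_f$ the function
\[
\Phi_f(x)\triangleq\sum_ew(e)M_e(x)^2-\rho(f)\norm x^2+\norm{x-f}^2 .
\]
Notice that $f\in C_f$ and $\Phi_f(f)=0$. To write the step as a quadratic program, replace $M_e(x)$ with a variable $y_e$ subject to $y_e\ge x(v)+x(b_e)$ and $y_e\ge-x(v)-x(a_e)$ for all $v\in e$. The program has $n+m$ variables and $O(nm)$ constraints, and it is strictly convex because $\rho(f)<1$. Algorithm~\ref{alg:main} repeats this step, and Theorem~\ref{thm:main} states its guarantee.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Hypergraph $H$, accuracy $\epsilon\in(0,1]$}
\Output{An $\epsilon$-eigen-pair of $J_H$}
$f:={}$an eigenvector of $D^{-1}J_G$ with eigenvalue $\lambda_G$\;
\lIf{$\rho(f)=\lambda_G$}{\Return $(\lambda_G,f)$}
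\While{true}{
 $g:=\argmin_{x\in C_f}\Phi_f(x)$\;
 \lIf{$\norm{g-f}\le\delta\norm f$}{\Return $(\rho(g),g)$}
 $f:=g$\;
}
\caption{\textsc{ProximalEigenpair}}\label{alg:main}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let $H$ be a hypergraph with clique reduction $G$, and let $\epsilon\in(0,1]$.
\begin{enumerate}
\item Algorithm~\ref{alg:main} returns an $\epsilon$-eigen-pair $(\lambda,f)$ of $J_H$ with $\lambda\le\lambda_G$. If every edge has rank greater than $2$, then $\lambda<\lambda_G$. The algorithm takes $O(m/\epsilon^2)$ steps and can be implemented in $\poly(n,m,1/\epsilon)$ time.
\item For any exact or $\epsilon$-eigen-pair $(\lambda,f)$ of $J_H$, a two-sided sweep over $f$ finds disjoint sets $L,R$ with $\beta_H(L,R)\le\sqrt{2\lambda}$ in $\poly(n,m)$ time.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:accuracy}
The statement in~\cite{MS22} says ``eigen-pair'', and the role of $\epsilon$ is specified by Theorem~5.1 there. That theorem considers the signless Laplacian $B$ of a graph with $Bf=J_Hf$, and places all but an $\epsilon$ fraction of $f$ on eigenvalues of $D^{-1}B$ in an interval of length $2\epsilon$. An $\epsilon^2$-eigen-pair has this property for every symmetric $B$ with $Bf=J_Hf$. Indeed, write $f/\norm f=\sum_i\alpha_iu_i$ in an orthonormal eigenbasis of $D^{-1}B$, with eigenvalues $\mu_i$ and with $\alpha_i\geq0$. Then $\sum_i\alpha_i^2(\mu_i-\lambda)^2\le\epsilon^4$, so the indices with $\abs{\mu_i-\lambda}\le\epsilon$ satisfy $\sum\alpha_i\ge\sum\alpha_i^2\ge1-\epsilon^2\geq 1-\epsilon$.
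\end{remark}

\section{Analysis of Algorithm~\ref{alg:main}}\label{sec:analysis}
We treat the two statements of Theorem~\ref{thm:main} in turn.

\subsection{Convergence of the iteration}
In the next two lemmas, $f\ne0$ is any vector with $\lambda\triangleq\rho(f)<1$, and $g$ minimises $\Phi_f$ over $C_f$. Both the step and the two rules are invariant under positive scaling, so we assume that $\norm f=1$.

\begin{lemma}[Long steps]\label{lem:long}
We have $g\ne0$ and $\rho(g)\le\lambda$. If $\norm{g-f}>\delta$, then $\rho(g)\le\lambda-\delta^2/4$.
\end{lemma}
\begin{proof}
Let $s=\norm{g-f}$. Since $M_e(g)\ge\abs{\Delta_g(e)}$, it holds that
\[
Q(g)-\lambda\norm g^2+s^2\le\Phi_f(g)\le\Phi_f(f)=0 .
\]
This rules out $g=0$, and gives $\rho(g)\le\lambda-s^2/\norm g^2$. If $s>\delta$, then $s/\norm g\ge s/(1+s)\ge\delta/2$.
\end{proof}

\begin{lemma}[Short steps]\label{lem:short}
If $\norm{g-f}\le\delta$, then $(\rho(g),g)$ is an $\epsilon$-eigen-pair of $J_H$.
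\end{lemma}
\begin{proof}
Let $r$ be a rate vector of $g$, let $z=r+\lambda g$, and let $g_t=g+tz$. We will bound $\norm z$ by differentiating $\Phi_f(g_t)$. By~\eqref{eq:norm}, passing from $f$ to $g$ changes each entry of~\eqref{eq:M} by at most
\[
2\abs{g-f}_e\le\tau_e\triangleq2\delta/\sqrt{w(e)} .
\]

Suppose first that $e$ is firm, say $\Delta_f(e)>\tau_e$; the other sign is symmetric. Then at $g$ the first entry of~\eqref{eq:M} is still positive and the second is still negative. Since $g\in C_f$, we have $b_e\in I_g(e)$, so the first entry equals $\Delta_g(e)$ and thus $\Delta_g(e)>0$. By Rule~(2), $z$ is constant on $I_g(e)$. Hence, for small $t\ge0$, we have $b_e\in I_{g_t}(e)$ and $M_e(g_t)=\abs{\Delta_{g_t}(e)}$.

It follows that, for small $t\geq0$, the vector $g_t$ lies in $C_f$ and
\begin{equation}\label{eq:split}
\Phi_f(g_t)=Q(g_t)-\lambda\norm{g_t}^2+\norm{g_t-f}^2+\sum_{e\text{ not firm}}w(e)\big(M_e(g_t)^2-\Delta_{g_t}(e)^2\big).
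\end{equation}

If $e$ is not firm, then $\abs{\Delta_g(e)}\le M_e(g)\le M_e(f)+\tau_e\le2\tau_e$. Both $M_e(g_t)$ and $\Delta_{g_t}(e)$ are piecewise linear in $t$, with slopes of modulus at most $2\abs z_e$. So the right derivative at $0$ of the sum in~\eqref{eq:split} is at most
\[
\sum_e16\,w(e)\tau_e\abs z_e=32\delta\sum_e\sqrt{w(e)}\,\abs z_e\le32\delta\sqrt m\,\norm z ,
\]
by the Cauchy--Schwarz inequality and~\eqref{eq:norm}. By Lemma~\ref{lem:identity}, the right derivative of $Q(g_t)-\lambda\norm{g_t}^2$ is $-2\inner{r+\lambda g}z=-2\norm z^2$. Since $g$ minimises $\Phi_f$ over $C_f$, we obtain
\[
0\le\frac{\mathrm d}{\mathrm dt}\Big|_{t=0^+}\Phi_f(g_t)\le-2\norm z^2+2\delta\norm z+32\delta\sqrt m\,\norm z .
\]
Therefore $\norm z\le17\delta\sqrt m=17\epsilon/18\le\epsilon\norm g$, because $\norm g\ge1-\delta\ge17/18$. Finally, $r+\rho(g)g$ is orthogonal to $g$ by Lemma~\ref{lem:identity}, and it differs from $z$ by a multiple of $g$. Hence $\norm{r+\rho(g)g}\le\norm z\le\epsilon\norm g$.
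\end{proof}

\paragraph{Comparison with the clique reduction.}
It remains to examine the starting vector.

\begin{lemma}\label{lem:start}
Let $f$ be an eigenvector of $D^{-1}J_G$ with eigenvalue $\lambda_G$. Then $\rho(f)\le\lambda_G$. If equality holds, then $H$ has an edge of rank $2$, and $(\lambda_G,f)$ is an exact eigen-pair of $J_H$.
\end{lemma}
\begin{proof}
Every edge $e$ of rank $k$ satisfies
\begin{equation}\label{eq:star}
\Delta_f(e)^2\le\frac1{k-1}\sum_{\{u,v\}\subseteq e}(f(u)+f(v))^2 .
\end{equation}
To see this, assume by symmetry that $\Delta_f(e)\ge0$, and take $a\in S_f(e)$. Each of the $k-1$ pairs $\{a,v\}$ has $f(a)+f(v)\ge\Delta_f(e)$, which proves~\eqref{eq:star}. Summing with the weights $w(e)$ gives $Q(f)\le f^\T J_Gf$, that is, $\rho(f)\le\lambda_G$.

Now suppose that $\rho(f)=\lambda_G$, so that~\eqref{eq:star} is tight for every edge. Then $f$ is constant on $e\setminus\{a\}$, and every pair in this set has sum zero. So $f$ has at most one non-zero entry on each edge of rank at least $3$. If all the edges had such rank, we would have $f^\T A_Gf=0$ and $\lambda_G=1$, a contradiction.

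For the last claim, let $r$ be a rate vector of $f$ and let $z=r+\lambda_Gf$. Every edge satisfies
\[
\Delta_f(e)\Big(\max_{S_f(e)}z+\min_{I_f(e)}z\Big)=\frac1{k-1}\sum_{\{u,v\}\subseteq e}(f(u)+f(v))(z(u)+z(v)).
\]
This is clear if $k=2$ or if $f$ vanishes on $e$. Otherwise $f$ has a single non-zero entry $f(a)$ on $e$, Rule~(2) makes $z$ equal to a constant $c$ on $e\setminus\{a\}$, and both sides are $f(a)(z(a)+c)$. Summing with the weights and applying Lemma~\ref{lem:identity} gives $-\inner rz=z^\T J_Gf=\lambda_G\inner fz$. This says that $\norm z^2=0$.
\end{proof}

\subsection{Cheeger-type inequality}
The \emph{two-sided sweep sets} of $f$ are $L_t\triangleq\{v:f(v)\le-\sqrt t\}$ and $R_t\triangleq\{v:f(v)\ge\sqrt t\}$, for $0<t\le T\triangleq\max_vf(v)^2$. They form at most $n$ distinct pairs.

\begin{lemma}\label{lem:sweep}
For every $f\neq0$ there is a $t\in(0,T]$ with $\beta_H(L_t,R_t)\le\sqrt{2\rho(f)}$.
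\end{lemma}
\begin{proof}
Let $\sigma_t(s)=\sign(s)$ if $s^2\ge t$, and $\sigma_t(s)=0$ otherwise, so that $\chi_t\triangleq\sigma_t\circ f=\mathbf 1_{R_t}-\mathbf 1_{L_t}$. Fix an edge $e$, and let $a=\max_ef$ and $b=\min_ef$. Since $\sigma_t$ is odd and non-decreasing, $\Delta_{\chi_t}(e)=\sigma_t(a)+\sigma_t(b)$, and this is either zero or has the sign of $a+b$. Hence
\[
\int_0^T\abs{\Delta_{\chi_t}(e)}\,\mathrm dt=\big\lvert a\abs a+b\abs b\big\rvert\le\abs{a+b}\,(\abs a+\abs b)\le\abs{\Delta_f(e)}\Big(2\sum_{v\in e}f(v)^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:norm},
\[
\int_0^T\sum_ew(e)\abs{\Delta_{\chi_t}(e)}\,\mathrm dt\le\sqrt{2Q(f)}\,\norm f=\sqrt{2\rho(f)}\,\norm f^2=\sqrt{2\rho(f)}\int_0^T\vol(L_t\cup R_t)\,\mathrm dt .
\]
The same inequality therefore holds between the integrands for some $t\in(0,T]$.
\end{proof}

We can now put the pieces together.

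\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the algorithm returns before the loop, the correctness of its output is Lemma~\ref{lem:start}. Otherwise, the loop starts with $\rho(f)<\lambda_G<1$. By Lemma~\ref{lem:long}, no step increases $\rho$, and every step but the last decreases it by at least $\delta^2/4$. As $\rho\ge0$, there are at most $1+4/\delta^2=O(m/\epsilon^2)$ steps. By Lemma~\ref{lem:short} the output is an $\epsilon$-eigen-pair, and its eigenvalue is less than $\lambda_G$.

For the running time, we compute and test the starting vector by (F2), and perform each step by (F1). To keep the numbers short, before each step we scale $f$ so that $\max_v\abs{f(v)}=1$ and round its entries to $b$ binary places. This changes $Q(f)$ and $\norm f^2$ by $O(2^{-b}\vol(V))$, and hence changes $\rho(f)$ by $O(2^{-b}\vol(V)/\min_vd(v))$. By (F2), a polynomially large $b$ makes this error smaller than both $\delta^2/8$ and the initial gap $\lambda_G-\rho(f)$. Since Lemmas~\ref{lem:long} and~\ref{lem:short} apply to any $f$ with $\rho(f)<1$, the argument above still holds, with at most $1+8/\delta^2$ steps.

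The second statement follows from Lemma~\ref{lem:sweep} and $\lambda=\rho(f)$, by evaluating $\beta_H$ on the at most $n$ pairs of sweep sets.
\end{proof}

\section{Concluding remarks}
We have shown that the guarantee of Macgregor and Sun follows from one convex step and one directional derivative, with a number of steps that is independent of the ranks and the weights. In general, both their algorithm and ours reach an eigen-pair only to accuracy $\epsilon$. It would be interesting to know whether the running time can be made polynomial in $\log(1/\epsilon)$.

\end{document}
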